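# Real-Time Monge Alignment of Multivariate Signals: Exact Filters, Finite Barycenters and the Price of Latency

Claude

*Autonomous unpublished manuscript*

## Abstract

Monge Alignment filters each recording so that its cross-power spectral density (cross-PSD) becomes a Wasserstein barycenter. In general the Monge filter reads the whole future of the signal, and its truncation no longer produces the barycenter. We study the problem in which the output may read only $L$ samples ahead and must have exactly the prescribed cross-PSD. Inputs are stationary, Gaussian and regular (the log-determinant of the cross-PSD is integrable). All nonlinear, randomized and time-varying maps are allowed.

For vector ARMA sources, one finite semidefinite program gives an optimal barycenter. It is again ARMA, and deterministic linear filters reach it optimally. For spectra bounded above and below, the extra cost of latency $L$ is comparable to the energy of the Monge filter beyond lag $L$, with constants that depend only on the spectral bounds. For moving averages of order $q$, however ill-conditioned, the extra barycentric cost is at most $\pi^2q^2/(L+2)^2$ times the mean signal power, and this order is sharp. Finally, for complex signals, we characterize the regular references that every source can reach in real time at a constant multiple of the offline cost. They are those whose condition number across channels is uniformly bounded and whose trace is a Muckenhoupt $A_2$ weight.

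## 1 Introduction

Spectral differences between subjects and devices degrade predictors trained on biosignals. In a brain-computer interface or a bedside monitor, these differences must be corrected while the signal is being recorded.

**Alignment of signals by Optimal Transport (OT).** The quadratic transport cost between stationary Gaussian processes can be computed one frequency at a time [3, 4]. Building on [2], Gnassounou, Collas, Flamary, Lounici and Gramfort [1] turn this into Spatio-Temporal Monge Alignment, which filters every domain onto the barycenter of the source cross-PSDs. To understand the filter size, they introduce the $f$-Monge mapping, which keeps the $f$ central taps of the optimal filter.

With $f=2L+1$, this mapping reads $L$ samples ahead. However, it is generally not a transport to the barycenter, so the domains keep different spectra. This raises three questions. Can a fixed look-ahead remove the spectral differences exactly? What is the best common reference? How much distortion does the missing future cost?

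**Transport under causality constraints.** Causal transport and causal barycenters have a general theory on finite horizons [6, 7]. Explicit Gaussian results, including barycenters, are available for bicausal couplings, which are constrained in both directions [8, 9, 10]. A real-time processor is constrained in one direction only. The closest works on this one-sided problem are [11], which computes finite-horizon Gaussian causal couplings by a Sinkhorn scheme, and [12], which studies Kalman filtering with a prescribed output law. We are not aware of an earlier solution of the stationary problem with latency.

**Contributions.** For regular stationary Gaussian sources, we prove the following.

- If the reference has a causal spectral factor, linear filters approach the optimal cost. They attain it for ARMA sources (Theorem 3). For smooth spectra, an optimal time-invariant deterministic map need not exist (Proposition 4).
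- The real-time barycenter problem for ARMA sources is exactly a finite semidefinite program (Theorem 5).
- For spectra bounded above and below, the price of latency is comparable to the energy that the $f$-Monge mapping discards, uniformly in the numbers of channels and domains (Theorem 6).
- For moving averages of order $q\le L$, the worst barycentric price per unit power has order $(q/L)^2$ (Theorem 8).
- A Muckenhoupt condition guarantees a bounded ratio between real-time and offline costs. For complex signals and regular references it is also necessary (Theorem 9).

| Mapping | Bounded latency | Exact cross-PSD | Optimal for its latency |
|---|:-:|:-:|:-:|
| Offline Monge filter | ✗ | ✓ | ✓ |
| $f$-Monge mapping [1] | ✓ | ✗ | not feasible |
| Minimum-phase shaping filter | ✓ | ✓ | ✗ |
| Real-time Monge filter (ARMA spectra) | ✓ | ✓ | ✓ |

*Table 1: Properties that each mapping has in general.*

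**Paper outline.** Section 2 recalls offline transport and spectral factorization. Section 3 constructs real-time mappings and barycenters. Section 4 gives the adaptation procedure and its bounds. Proofs are in Section 6.

**Notations.** There are $n_c$ channels and $n_d$ source domains, with weights $w_k>0$ summing to one. Matrix functions are defined on the unit circle, $\int$ is the normalized integral, and $|\cdot|$ is the Frobenius norm. We set

$$\tau(F)=\int\operatorname{tr}F,\qquad \langle F,G\rangle=\operatorname{Re}\tau(FG^*),\qquad \|F\|^2=\int|F|^2,\qquad \|F\|_v^2=\int v|F|^2 .$$

A filter $H=\sum_jH_jz^j$ acts by $(HX)_t=\sum_jH_jX_{t-j}$ and sends the cross-PSD $P$ to $HPH^*$. The Hardy spaces are $\mathbb H^p$, and $\Pi_L$ is the orthogonal projection onto $\mathcal H_L=z^{-L}\mathbb H^2$. A *Schur* function is a contraction-valued element of $\mathbb H^\infty$. It is *inner* if it is unitary on the circle, that is, a causal all-pass filter. The conjugation $F\mapsto\tilde F$ multiplies the $j$th coefficient by $-i\operatorname{sgn}j$.

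Signals are either all real or all complex. In the complex case Gaussian means circular Gaussian. In the real case spectra and filters have real coefficients, and our constructions preserve this.

## 2 Optimal Transport and factorization of stationary signals

We index time by $\mathbb Z$, since the periodic model of [1] has no past or future. A cross-PSD is an integrable function $P\succeq0$. It is *regular* if $\log\det P$ is integrable.

**Assumption 1.** Each source is a centered stationary Gaussian process with a regular cross-PSD.

This assumption is in force throughout.

### 2.1 Offline Monge mapping and barycenter

The Monge filter from $P$ to $Q$ and its cost per sample are

$$T=P^{-1/2}(P^{1/2}QP^{1/2})^{1/2}P^{-1/2},\qquad C_\infty(P,Q)=\tau(P)+\tau(Q)-2\tau(TP).$$

The offline barycenter $\bar Q$ minimizes $\sum_kw_kC_\infty(P_k,Q)$, with value $B_\infty$. At almost every frequency it is the positive definite solution of $\bar Q=\sum_kw_k(\bar Q^{1/2}P_k\bar Q^{1/2})^{1/2}$ [5]. If $T_k$ is the Monge filter from $P_k$ to $\bar Q$, this equation gives

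$$\sum_kw_kT_k^{-1}=I,\qquad \sum_kw_k\tau(T_kP_k)=\tau(\bar Q),\qquad B_\infty=\sum_kw_k\tau(P_k)-\tau(\bar Q).\tag{1}$$

### 2.2 Spectral factors and weights

We use five classical facts.

**(F1)** A regular $P$ has an outer factor $a\in\mathbb H^2$: $P=aa^*$ and $\log|\det a(0)|=\frac12\int\log\det P$. It is unique up to a constant unitary matrix on the right. If $P^{-1}$ is integrable, then $a^{-1}\in\mathbb H^2$. The source is $X=a\varepsilon$, where $\varepsilon$ is a standard white noise with the same linear past as $X$ [13].

**(F2)** Call $Q$ *factorable* if $Q=FF^*$ for some rectangular $F\in\mathbb H^2$. Then there is a square $b\in\mathbb H^2$ with $bb^*=Q$ such that every $G\in\mathbb H^2$ with $GG^*\preceq Q$ equals $b\theta$ for a Schur function $\theta$. One takes the outer factor, padded with zero columns if $Q$ is singular [14, Ch. V].

**(F3)** Rational cross-PSDs, which are those of ARMA processes, are factorable with rational outer factors. For a trigonometric polynomial of degree $q$, that is, a moving average of order $q$, the outer factor is a polynomial of degree at most $q$ [15].

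**(F4)** A positive definite function with absolutely summable Fourier coefficients equals $W^*W$, where $W$ and $W^{-1}$ are analytic with absolutely summable coefficients. The factor is unique up to a constant unitary matrix on the left [16].

**(F5)** An integrable weight $v>0$ belongs to $A_2$ if the product of the means of $v$ and $1/v$ over an arc is bounded uniformly in the arc. This holds if and only if $\|\tilde s\|_v\le M\|s\|_v$ for some $M$ and all trigonometric polynomials $s$ [17]. We write $M_v\ge1$ for the best constant. Constant weights have $M_v=1$.

## 3 Real-time Monge mapping and barycenter for Gaussian signals

### 3.1 Real-time Monge mapping

**Definition 2.** Let $L\ge0$ be an integer. An *alignment of $X$ to $Q$ with latency $L$* is a centered, weakly stationary process with cross-PSD $Q$ of the form

$$Y_t=\phi_t\big((X_s)_{s\le t+L},\,\xi\big),$$

where the $\phi_t$ are measurable and $\xi$ is independent of $X$. Its cost is $\liminf_m\frac1m\sum_{t=1}^m\mathbb E|X_t-Y_t|^2$. The infimum of the cost is $C_L(P,Q)$.

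Below, $a$ is the outer factor of $P$, and $b$ is the factor of $Q$ from (F2).

**Theorem 3 (Real-time mapping).**

(a) For every cross-PSD $Q$,

$$C_L(P,Q)=\min_{G\in\mathcal H_L,\ GG^*\preceq Q}J(G),\qquad J(G)=\|a-G\|^2+\tau(Q-GG^*).\tag{2}$$

The cost $C_L(P,Q)$ is attained by a Gaussian alignment.

(b) If $Q$ is factorable, $C_L(P,Q)$ is the infimum of the costs of the deterministic filters

$$H=z^{-L}\,b\,\theta\,a^{-1},\qquad\theta\text{ rational and inner}.\tag{3}$$

(c) If moreover $P$ is rational, this infimum is attained. If $Q$ is also rational and $P$ is invertible on the whole circle, then $z^LH$ is a stable causal filter with finitely many states.

By (a), prescribing the full Gaussian law of the output gives the same value, so $C_L$ is a causal transport cost. The filters (3) satisfy $HPH^*=Q$. They therefore remain exact, with the same cost, on non-Gaussian signals with cross-PSD $P$.

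Once (2) is known, parts (b) and (c) follow from classical interpolation theory [19], as in the scalar extremal problems of [18]. Some assumption on $P$ is needed in (c).

**Proposition 4 (No optimal map).** There is a real single-channel source with a positive $C^\infty$ spectrum such that, for $Q=1$ and $L=0$, no time-invariant deterministic alignment is optimal, linear or not.

### 3.2 Real-time barycenter

A *real-time barycenter* is a minimizer, over all cross-PSDs, in

$$B_L=\inf_Q\sum_kw_kC_L(P_k,Q).$$

Suppose that the sources are rational. Write their outer factors as $a_k=p_k/\chi$, where the $p_k$ are matrix polynomials and $\chi$ is a scalar polynomial without zeros in the closed disc. Let $d$ bound all these degrees, and set

$$\mathcal K=\{p/\chi:\ p\text{ a scalar polynomial},\ \deg p\le L+d\},\qquad N=L+d+1.$$

Fix an orthonormal basis $\varphi_1,\dots,\varphi_N$ of $\mathcal K$. For $F\in\mathbb H^2$ with $n_c$ rows, let $[F]$ be the vertical stack of the blocks $\int F\bar\varphi_i$.

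The space $\mathcal K$ is invariant under $h\mapsto(h-h(0))/z$. Hence there is a matrix $A$ such that $[zF]=A[F]$ for all $F$. Its spectral radius is less than one, because $z^jF\to0$ weakly.

**Theorem 5 (Real-time barycenter).** For rational sources, $B_L-\sum_kw_k\tau(P_k)$ is the value of the semidefinite program

$$\begin{aligned}\min_{R\succeq0,\ \Sigma_k\succeq0,\ g_k}\quad&\operatorname{tr}R-2\sum_kw_k\operatorname{Re}\operatorname{tr}\big(g_k[z^La_k]^*\big)\\ \text{subject to}\quad&\begin{pmatrix}R-\Sigma_k+A\Sigma_kA^*&g_k\\ g_k^*&I_{n_c}\end{pmatrix}\succeq0,\qquad k=1,\dots,n_d .\end{aligned}\tag{4}$$

The minimum is attained. If $R_{ij}$ are the $n_c\times n_c$ blocks of an optimal $R$, then

$$\bar Q_L=\sum_{i,j}\varphi_i\bar\varphi_jR_{ij}$$

is a real-time barycenter. Every source is optimally aligned to it by a filter (3).

The function $|\chi|^2\bar Q_L$ is a trigonometric polynomial of degree at most $L+d$. In particular, **moving averages of order $q$ have a real-time barycenter that is a moving average of order $q+L$.** The offline problem has no such property: the equal-weight barycenter of $1$ and $|2+z|^2$ is $(1+|2+z|)^2/4$, which is not rational.

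### 3.3 Special case: whitening one channel

Take $a=1+\rho z$ with $0\le\rho\le1$, $Q=1$ and $L=0$. Problem (2) maximizes $\operatorname{Re}(\theta_0+\rho\theta_1)$ subject to $|\theta_1|\le1-|\theta_0|^2$. The usual whitening filter $1/a$ is therefore optimal exactly when $\rho\le1/2$. For larger $\rho$, the optimal filter contains the all-pass factor $\theta=(c+z)/(1+cz)$ with $c=1/(2\rho)$.

## 4 Multi-source signal adaptation in real time

### 4.1 Real-time Monge Alignment algorithm

**Train-time.** Fit rational, positive definite cross-PSDs to the sources and solve (4). Its matrix inequalities have size at most $n_c(N+1)$, whatever the length of the recordings. Align each source to $\bar Q_L$ as described next, and train the predictor on the outputs.

**Test-time.** Fit $P$ on a calibration segment of the new domain, and build $\mathcal K$ from $P$. Solve (4) with this single source and with $R=[b][b]^*$ held fixed, where $b$ is the factor of $\bar Q_L$. Lemma 11 converts the optimal $g$ into an inner function $\theta$, and (3) is then an optimal filter. No source data are needed.

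### 4.2 The price of latency

For a Monge filter $T$ with Fourier coefficients $\hat T(j)$, define

$$e_L(T)=\sum_{j>L}|\hat T(j)|^2 .$$

Since $T$ is Hermitian, $2e_L(T)$ is the energy of the taps discarded by the $f$-Monge mapping with $f=2L+1$.

**Theorem 6 (Price of latency).** Let $0<\lambda_-I\preceq P,Q\preceq\lambda_+I$ and $\kappa=\lambda_+/\lambda_-$. For every $L\ge0$,

$$\lambda_-\kappa^{-1/2}\,e_L(T)\ \le\ C_L(P,Q)-C_\infty(P,Q)\ \le\ 6\lambda_+\kappa^{3/2}\,e_L(T).$$

If all the $P_k$ satisfy these spectral bounds, the same inequalities hold for $B_L-B_\infty$, with $\sum_kw_ke_L(T_k)$ in place of $e_L(T)$.

No smoothness is assumed, and the constants do not involve $n_c$, $n_d$ or $L$. A latency can thus be selected by inspecting the taps of the offline filter.

The difficulty lies in the upper bound. One can make a truncated filter exact by shrinking it until its output spectrum lies below $Q$ and then adding noise. This loses a term of first order in the truncation error. The next result gives a second-order loss.

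**Proposition 7 (Exact repair).** Let $vI\preceq Q\preceq\kappa vI$ with $v\in A_2$, and let $\Phi$ be a square matrix function with $\Phi\Phi^*=Q$. For every $F\in\mathcal H_L$ there is $G\in\mathcal H_L$ with $GG^*\preceq Q$ and

$$\|G-\Phi\|^2+\tau(Q-GG^*)\le3\kappa(1+M_v^2)\,\|F-\Phi\|^2 .$$

The left side is the mean squared distance between the offline signal $\Phi\varepsilon$ and a real-time signal with the same law. Correcting an analytic function by an outer multiplier is a standard device in the interpolation of Hardy spaces (see [20]). Here we need a weighted, dimension-free bound on the phase of a matrix multiplier, which is Lemma 12.

Spectra of physiological signals can have a very large dynamic range, so a bound without $\kappa$ is also useful. Let $\mathcal F_L$ be the Fejér–Korovkin kernel [22]. It is an even, nonnegative trigonometric polynomial of degree $L$, with mean one and first Fourier coefficient $\cos\frac{\pi}{L+2}$.

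**Theorem 8 (Bound without conditioning).** For every cross-PSD $Q$ and every moving average source $P$ of order $q$,

$$C_L(P,Q*\mathcal F_L)\le C_\infty(P,Q)+\frac{\pi^2q^2}{(L+2)^2}\sqrt{\tau(P)\tau(Q)} .\tag{5}$$

If all sources are moving averages of order $q$, then

$$0\le B_L-B_\infty\le\frac{\pi^2q^2}{(L+2)^2}\sum_kw_k\tau(P_k).$$

Conversely, for $L\ge q\ge1$, the equally weighted sources $1$ and $|1-z^q|^2$ satisfy $B_L-B_\infty\ge cq^2/L^2$, with an absolute constant $c>0$.

In (5), the smoothed reference does not depend on $P$. The guarantee therefore covers moving average domains that are first seen at test-time.

### 4.3 References that can be reached in real time

Let $\Gamma_L(Q)\in[1,\infty]$ be the least constant such that $C_L(P,Q)\le\Gamma_L(Q)\,C_\infty(P,Q)$ for every regular $P$.

**Theorem 9 (Muckenhoupt characterization).** For complex signals and regular $Q$, the following are equivalent:

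1. $\Gamma_L(Q)<\infty$ for some finite $L$.
2. $\Gamma_0(Q)<\infty$.
3. $vI\preceq Q\preceq\kappa vI$ for some $v\in A_2$ and some $\kappa<\infty$.

For both real and complex signals, condition 3 implies, for every $L$,

$$1+\operatorname*{ess\,sup}\frac{\lambda_{\max}(Q)}{\lambda_{\min}(Q)}\ \le\ \Gamma_L(Q)\ \le\ 6\kappa(1+M_v^2).\tag{6}$$

For one channel, condition 3 is the Helson–Szegő condition: the past and the future of the reference process form a positive angle [23]. It allows the power laws $|1-z|^\beta$ with $|\beta|<1$. For constant $Q$, (6) shows that the worst ratio has the order of the condition number, however large $L$ is.

Taking $Q=I$ gives $C_0(P,I)\le12\,C_\infty(P,I)$ for every regular source and any number of channels. The minimum-phase whitening filter has no such guarantee. For example, let $\sqrt P$ equal $e^{-1/\delta}$ on a symmetric set of measure $\delta$, and $1$ elsewhere. Then $C_\infty\le\delta$ and $a(0)=1/e$, so the cost of the filter $1/a$ tends to $2-2/e$ as $\delta\to0$.

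### 4.4 Bounds for estimated spectra

**Proposition 10 (Plug-in filter).** Let $P\preceq\lambda_+I$ and let $Q$ be factorable. Let $\hat P$ be rational with $e^{-\eta}P\preceq\hat P\preceq e^{\eta}P$, where $\eta\le1$. If $\hat H$ is an optimal filter (3) for $(\hat P,Q)$, then

$$e^{-\eta}Q\preceq\hat HP\hat H^*\preceq e^{\eta}Q,\qquad \big(\mathbb E|X_0-(\hat HX)_0|^2\big)^{1/2}\le e^{\eta/2}\Big(\sqrt{C_L(P,Q)}+\eta\sqrt{n_c\lambda_+}\Big).$$

A Welch estimate is a trigonometric polynomial, hence rational. When $P$ is bounded below, the uniform Welch bounds of [24] used in [1] control $\eta$. The resulting error term does not depend on $L$.

## 5 Conclusions

For ARMA sources, exact Monge Alignment with a fixed look-ahead is a finite convex problem. For well-conditioned spectra, the truncation error of [1] measures, up to constants, the least extra distortion of any exact real-time method.

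Optimality among nonlinear maps uses the Gaussian assumption. The bounds concern distortion of the signal, and we have not studied classification accuracy. We also do not claim that the real-time barycenter is unique.

## 6 Supplementary Materials

We write $n=n_c$. Expanding (2) gives $J(G)=\tau(P)+\tau(Q)-2\langle G,a\rangle$.

### 6.1 An interpolation lemma

For $b\in\mathbb H^2$ and a Schur function $\theta$, we have $[b\theta]=\sum_{j\ge0}A^j[b]\theta_j$. This is clear for polynomials and follows in general by taking Fejér means.

The next lemma is the tangential Nevanlinna–Pick theorem [19]. We include its standard proof because it constructs the filters.

**Lemma 11.** Let $\beta$ have $r$ columns and let $g$ have $n$ columns. There is a Schur function with $\sum_jA^j\beta\theta_j=g$ if and only if

$$\Sigma:=\sum_{j\ge0}A^j(\beta\beta^*-gg^*)A^{*j}\succeq0.\tag{7}$$

When $r=n$, it can be chosen rational and inner.

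*Proof.* If $\theta$ exists, then $(g,Ag,\dots)$ equals $(\beta,A\beta,\dots)$ times the lower triangular Toeplitz matrix of $\theta$. That matrix is a contraction, which gives (7).

Conversely, write $\Sigma=SS^*$ with $S$ square. Since $A\Sigma A^*+\beta\beta^*=\Sigma+gg^*$, there is a contraction $V$, unitary if $r=n$, such that

$$(AS,\ \beta)\begin{pmatrix}V_{11}&V_{12}\\V_{21}&V_{22}\end{pmatrix}=(S,\ g).$$

Substitute $S=ASV_{11}+\beta V_{21}$ repeatedly into $g=ASV_{12}+\beta V_{22}$. This shows that

$$\theta(z)=V_{22}+zV_{21}(I-zV_{11})^{-1}V_{12}$$

satisfies the interpolation condition.

For a vector $u$, put $x=(I-zV_{11})^{-1}V_{12}u$. Then $V$ sends $(zx,u)$ to $(x,\theta(z)u)$. Hence $|\theta(z)u|^2\le|u|^2-(1-|z|^2)|x|^2$, with equality if $V$ is unitary. So $\theta$ is Schur, and it is inner when $r=n$. ∎

### 6.2 Proof of Theorem 3: real-time mapping

**(a)** The feasible set in (2) is convex, closed and bounded in $L^2$, and $J$ is affine. So the minimum exists.

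Given a feasible $G$, let $\xi$ be an independent Gaussian process with cross-PSD $Q-GG^*$. Then $Y=G\varepsilon+\xi$ is an alignment with latency $L$ and cost $J(G)$.

Now let $Y$ be any alignment, and set $G^{(t)}=\sum_j\mathbb E[Y_t\varepsilon_{t-j}^*]z^j$. Bessel's inequality gives $\|G^{(t)}\|^2\le\tau(Q)$. Since $\varepsilon_s$ is independent of $Y_t$ for $s>t+L$, we have $G^{(t)}\in\mathcal H_L$. Moreover,

$$\mathbb E|X_t-Y_t|^2=\tau(P)+\tau(Q)-2\langle G^{(t)},a\rangle .$$

Choose a subsequence that realizes the liminf and along which $\frac1m\sum_{t=1}^mG^{(t)}$ converges weakly, to $G\in\mathcal H_L$. The cost of $Y$ is $J(G)$.

For a row trigonometric polynomial $p=\sum_ip_iz^i$, Bessel's inequality applied to $\sum_ip_iY_{t-i}$ gives

$$\Big\|\sum_ip_iz^iG^{(t-i)}\Big\|^2\le\int pQp^* .$$

Averaging over $t$ and passing to the weak limit gives $\|pG\|^2\le\int pQp^*$. As $p$ is arbitrary, $GG^*\preceq Q$.

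**(b)** By (F2), an optimal $G$ has the form $z^{-L}b\theta$ with $\theta$ Schur. Apply Lemma 11 with $\mathcal K$ the space of polynomials of degree less than $N$. It gives a rational inner $\theta^{(N)}$ such that $b\theta^{(N)}$ and $b\theta$ share their first $N$ coefficients.

These functions are bounded in $L^2$, so $b\theta^{(N)}\to b\theta$ weakly. The corresponding filters (3) are exact, and their costs $J(z^{-L}b\theta^{(N)})$ tend to $J(G)$.

**(c)** Build $\mathcal K$ from $a$ as in Section 3.2. The entries of $z^La$ lie in $\mathcal K$, so $J(G)$ depends only on $[z^LG]=[b\theta]$. Lemma 11 provides a rational inner function with the same value of $[b\theta]$. Under the last hypotheses, $b$, $\theta$ and $a^{-1}$ are rational and bounded in the disc. ∎

### 6.3 Proof of Proposition 4: no optimal map

Choose nonzero, even, smooth functions $\lambda,u\ge0$ with disjoint supports. Set

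$$\theta=e^{-\delta(u+i\tilde u)},\qquad a=\Pi_0(\lambda\theta).$$

As $\delta\to0$, $a$ tends uniformly to $\Pi_0\lambda$, whose real part is $(\lambda+\int\lambda)/2>0$. Fix a small $\delta>0$. Then $a$ is smooth, outer and nonvanishing. Take $P=|a|^2$.

Every feasible $G$ satisfies $\langle G,a\rangle=\operatorname{Re}\int\lambda G\bar\theta\le\int\lambda$. Equality holds exactly when $G=\theta$ on $\{\lambda>0\}$, which forces $G=\theta$ everywhere.

Suppose that a time-invariant deterministic alignment $Y$ is optimal. Then $G^{(t)}=\theta$ for all $t$, so $\zeta=Y-\theta\varepsilon$ has spectrum $1-|\theta|^2$. This spectrum is nonzero and vanishes on an arc. By the Szegő–Kolmogorov formula, $\zeta_0$ lies in the closed span of $(\zeta_s)_{s\le-m}$ for every $m$.

Each $\zeta_s$ is a function of $(\varepsilon_r)_{r\le s}$. Thus $\zeta_0$ is measurable for the tail of an independent sequence, and is constant. This contradicts its positive variance. ∎

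### 6.4 Proof of Theorem 5: real-time barycenter

Write $R=\beta\beta^*$. By a Schur complement, the constraint in (4) reads

$$R-g_kg_k^*\succeq\Sigma_k-A\Sigma_kA^*.$$

Conjugating by $A^j$ and summing gives (7) for $(\beta,g_k)$. Conversely, (7) provides an admissible $\Sigma_k$.

*From alignments to the program.* Take any $Q$ and any $G_k\in\mathcal H_L$ with $G_kG_k^*\preceq Q$. For $\delta>0$, let $b$ be the outer factor of $Q+\delta I$. By (F2), $z^LG_k=b\theta_k$ with $\theta_k$ Schur. By Lemma 11, $R=[b][b]^*$ and $g_k=[z^LG_k]$ are feasible. They satisfy

$$\operatorname{tr}R\le\|b\|^2=\tau(Q)+n\delta,\qquad\operatorname{Re}\operatorname{tr}(g_k[z^La_k]^*)=\langle G_k,a_k\rangle .$$

By Theorem 3(a), the value of (4) is at most $B_L-\sum_kw_k\tau(P_k)$.

*From the program to alignments.* Take a feasible point. Let $b$ be the possibly rectangular function with entries in $\mathcal K$ and $[b]=\beta$. Then $Q=bb^*=\sum_{i,j}\varphi_i\bar\varphi_jR_{ij}$ and $\tau(Q)=\operatorname{tr}R$.

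Lemma 11 gives Schur functions with $[b\theta_k]=g_k$. The functions $z^{-L}b\theta_k$ are feasible in (2). Hence $\sum_kw_k\big(C_L(P_k,Q)-\tau(P_k)\big)$ is at most the objective of (4), and the two values agree.

*Attainment.* We have $|g_k|^2\le\|b\theta_k\|^2\le\operatorname{tr}R$ and $\Sigma_k\preceq\sum_jA^jRA^{*j}$. The sublevel sets of (4) are therefore compact. Finally, $\bar Q_L$ is rational, so Theorem 3(c) applies to each source. ∎

### 6.5 Proof of Proposition 7: exact repair

For a real scalar function $S$, the analytic function $e^{-S-i\tilde S}$ has modulus $e^{-S}$, and its phase is controlled by $\|\tilde S\|_v$. This formula fails for matrices, but the estimate survives. The proof uses the linearized factorization equation that underlies Wilson's algorithm [21].

**Lemma 12 (Phase of a matrix factor).** Let $v\in A_2$. Let $S$ be Hermitian and bounded below, with $\|S\|_v<\infty$. There is a contraction-valued function $U$ such that

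$$Ue^{-S}\in\mathbb H^\infty,\qquad 2\operatorname{Re}\tau\big(v(I-U)\big)\le M_v^2\|S\|_v^2 .$$

*Proof.* First let $S$ be a trigonometric polynomial. Work in the Banach algebra of analytic matrix functions with absolutely summable coefficients. On its invertible elements, consider the locally Lipschitz equation

$$\dot W=-(Z+i\tilde Z)W,\qquad Z=(W^*)^{-1}Se^{-2tS}W^{-1}.\tag{8}$$

Both $Z$ and $\tilde Z$ are Hermitian, so $\frac{d}{dt}(W^*W)=-2Se^{-2tS}$. The identity $W^*W=e^{-2tS}$ is therefore preserved.

By (F4), a solution satisfying this identity exists near every $t\in[0,1]$. At a common time, two such solutions differ by a constant unitary matrix on the left, and (8) is invariant under this multiplication. Finitely many local solutions thus patch into a solution on $[0,1]$ with $W_0=I$.

The function $U_t=W_te^{tS}$ is unitary, and $Z=U_tSU_t^*$. Hence

$$\dot U_t=-(Z+i\tilde Z)U_t+U_tS=-i\tilde ZU_t .$$

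Applying (F5) entry by entry gives

$$\|\dot U_t\|_v=\|\tilde Z\|_v\le M_v\|Z\|_v=M_v\|S\|_v .$$

So $\|U_1-I\|_v\le M_v\|S\|_v$. As $U_1$ is unitary, this is the claimed inequality.

For general $S$, truncate its eigenvalues from above and take Fejér means. This yields Hermitian trigonometric polynomials $S_m$, uniformly bounded below, that converge to $S$ in $L^2(v)$ and almost everywhere. Let $U$ be a weak-* limit point of the corresponding unitary functions.

Since $e^{-S_m}\to e^{-S}$ boundedly and almost everywhere, $Ue^{-S}\in\mathbb H^\infty$. The inequality passes to the limit because $v$ is integrable. ∎

*Proof of Proposition 7.* Multiplying $F$ and $\Phi$ by $z^L$, we may assume $L=0$. As $1/v$ is integrable, $Q$ is regular and $b^{-1}\in\mathbb H^2$. Also $vI\preceq b^*b\preceq\kappa vI$. Set

$$\Theta=b^{-1}\Phi,\qquad F'=b^{-1}F\in\mathbb H^1,\qquad E=\Theta-F' .$$

Then $\Theta$ is unitary and $\|E\|_v\le\|F-\Phi\|$. Define a Hermitian function $S$ by

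$$e^{2S}=F'F'^*+EE^*\succeq\tfrac12\Theta\Theta^*=\tfrac12I .$$

Let $U$ be given by Lemma 12; the bound (9) below, which does not involve $U$, shows that $\|S\|_v<\infty$. Consider the block rows

$$V_0=(\Theta,\ 0,\ 0),\qquad V_1=e^{-S}(F',\ E,\ 0),\qquad V_2=\big(Ue^{-S}F',\ Ue^{-S}E,\ (I-UU^*)^{1/2}\big).$$

Each satisfies $V_iV_i^*=I$. Expanding squares gives, pointwise,

$$2|E|^2=|e^SV_1-V_0|^2=|e^S-I|^2+\operatorname{tr}\big(e^S(V_1-V_0)(V_1-V_0)^*\big).$$

We have $e^S\succeq2^{-1/2}I$, and $(\log x)^2\le(x-1)^2/x$ for $x>0$. Therefore

$$|S|^2+|V_1-V_0|^2\le2\sqrt2\,|E|^2\le3|E|^2 .\tag{9}$$

Next, $|V_2-V_1|^2=2\operatorname{Re}\operatorname{tr}(I-U)$. Lemma 12, the Cauchy–Schwarz inequality and (9) give

$$\|V_2-V_0\|_v^2\le\big(M_v\|S\|_v+\|V_1-V_0\|_v\big)^2\le3(1+M_v^2)\|E\|_v^2 .$$

The first block $\theta=Ue^{-S}F'$ of $V_2$ lies in $\mathbb H^1$ and is contraction-valued, so it is a Schur function. Put $G=b\theta$. Then $G\in\mathbb H^2$, $GG^*\preceq Q$, and

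$$\|G-\Phi\|^2+\tau(Q-GG^*)=\|b(V_2-V_0)\|^2\le\kappa\|V_2-V_0\|_v^2 .\qquad∎$$

### 6.6 Proof of Theorem 6: price of latency

Since $Q=TPT$, we have $\tau(T^{-1}Q)=\tau(TP)$. Expanding squares then shows that every feasible $G$ satisfies

$$J(G)-C_\infty=\|T^{-1/2}(G-Ta)\|^2+\tau\big(T^{-1}(Q-GG^*)\big).\tag{10}$$

Operator monotonicity of the square root gives $\kappa^{-1/2}I\preceq T\preceq\kappa^{1/2}I$.

*Lower bound.* Since $a^{-1}\in\mathbb H^\infty$, we have $Ga^{-1}\in\mathcal H_L$. So (10) is at least

$$\kappa^{-1/2}\lambda_-\|Ga^{-1}-T\|^2\ge\kappa^{-1/2}\lambda_-\,e_L(T).$$

*Upper bound.* Apply Proposition 7 with $v=\lambda_-$, $\Phi=Ta$ and $F=(\Pi_LT)a$. Here $\|F-\Phi\|^2\le\lambda_+e_L(T)$. For the resulting $G$, (10) is at most $\kappa^{1/2}\cdot6\kappa\cdot\lambda_+e_L(T)$.

*Barycenter.* Let $J_k$ be the objective (2) for the pair $(P_k,Q)$. For all regular sources, every $Q$ and all feasible $G_k$, the identities (1) give

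$$\sum_kw_kJ_k(G_k)-B_\infty=\sum_kw_k\Big(\|T_k^{-1/2}(G_k-T_ka_k)\|^2+\tau\big(T_k^{-1}(Q-G_kG_k^*)\big)\Big).\tag{11}$$

Indeed, both sides equal $\tau(Q)+\tau(\bar Q)-2\sum_kw_k\langle G_k,a_k\rangle$.

The fixed-point equation places $\bar Q$ between $\sqrt{\lambda_-}\,\bar Q^{1/2}$ and $\sqrt{\lambda_+}\,\bar Q^{1/2}$. Hence $\lambda_-I\preceq\bar Q\preceq\lambda_+I$. The lower bound follows from (11) as above. The upper bound follows from $B_L\le\sum_kw_kC_L(P_k,\bar Q)$. ∎

### 6.7 Proof of Theorem 8: bound without conditioning

Let $r_j$ be the Fourier coefficients of $\mathcal F_L$. From $1-\cos j\omega\le j^2(1-\cos\omega)$ we obtain

$$0\le1-r_j\le\frac{\pi^2j^2}{2(L+2)^2}.$$

Put $\Phi=Ta$ and $G=\Phi*\mathcal F_L\in\mathcal H_L$. Jensen's inequality gives $GG^*\preceq Q*\mathcal F_L$, and $\tau(Q*\mathcal F_L)=\tau(Q)$. Thus

$$C_L(P,Q*\mathcal F_L)-C_\infty(P,Q)\le2\langle\Phi-G,a\rangle=2\langle\Phi,\ a-a*\mathcal F_L\rangle .$$

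As $a$ has degree at most $q$, the Cauchy–Schwarz inequality gives (5).

For the barycenter, take $Q=\bar Q$ and average over $k$. Then use concavity of the square root and $\tau(\bar Q)\le\sum_kw_k\tau(P_k)$, which follows from (1).

*Sharpness.* Put $y=z^q$. In the example, $\bar Q=(1+|1-y|)^2/4$ and $a_2=1-y$. So

$$T_2=\frac12+\frac1{2|1-y|}\le\frac{3}{2|1-y|},\qquad T_2a_2=\frac{1-y}{2}+\frac{1-y}{2|1-y|}.$$

For $y=e^{i\omega}$ with $0<\omega<2\pi$, we have $(1-y)/|1-y|=-ie^{i\omega/2}$. The coefficient of $y^{-j}$ in this function is $1/(\pi(j+\frac12))$.

Let $m=\lceil L/q\rceil\le2L/q$ and

$$\psi=(1-y^{-m})\sum_{j=m+1}^{2m}y^{-j}.$$

Then $\psi$ is orthogonal to $\mathcal H_L$, and

$$\langle T_2a_2,\psi\rangle=\frac1{2\pi}\sum_{j=m+1}^{2m}\frac{m}{(j+\frac12)(j+m+\frac12)}\ge\frac1{18\pi}.$$

Also $|\psi|\le\min(m^2|1-y|,\ 4/|1-y|)$. Splitting the integral at $|1-y|=1/m$ gives $\int T_2|\psi|^2\le Cm^2$, with $C$ absolute.

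By the Cauchy–Schwarz inequality, every $G_2\in\mathcal H_L$ satisfies

$$\|T_2^{-1/2}(G_2-T_2a_2)\|^2\ge\frac{1}{(18\pi)^2Cm^2}.$$

Identity (11) concludes the proof. ∎

### 6.8 Proof of Theorem 9: Muckenhoupt characterization

We first record a continuity estimate.

**Lemma 13.** Let $P$ be regular and $e^{-\eta}P\preceq P'\preceq e^\eta P$, with $\eta\le1$. Then $P'$ has an outer factor $aW$, where $W^{\pm1}\in\mathbb H^\infty$ have operator norm at most $e^{\eta/2}$ and $\|W-I\|\le\eta\sqrt n$.

*Proof.* Let $W$ be the outer factor of $D=a^{-1}P'(a^*)^{-1}$, normalized by $W(0)\succ0$. The eigenvalues of $D$ lie in $[e^{-\eta},e^\eta]$, and

$$\operatorname{tr}W(0)\ge n+\log\det W(0)=n+\tfrac12\tau(\log D).$$

Hence $\|W-I\|^2=\tau(D)+n-2\operatorname{tr}W(0)\le\tau(D-I-\log D)\le n\eta^2$. ∎

**Sufficiency.** Assume condition 3. Apply Proposition 7 with $L=0$, $\Phi=Ta$ and $F=a$, so that $\|F-\Phi\|^2=C_\infty$. The triangle inequality gives

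$$\sqrt{C_0}\le\Big(1+\sqrt{3\kappa(1+M_v^2)}\Big)\sqrt{C_\infty}.$$

Since $\kappa(1+M_v^2)\ge2$ and $(2^{-1/2}+\sqrt3)^2<6$, the upper bound in (6) follows. Thus 3 implies 2, and 2 clearly implies 1.

Now assume $\Gamma=\Gamma_L(Q)<\infty$.

**Necessity: the condition number.** Let $S$ be a bounded Hermitian function, supported on a set where the condition number of $Q$ is bounded. Put $P_\delta=(I+\delta S)Q(I+\delta S)$. For small $\delta>0$, we have $C_\infty(P_\delta,Q)=\delta^2\|Sb\|^2$.

Since $b^{-1}Sb$ is bounded, Lemma 13 applies with $\eta=O(\delta)$. Together with dominated convergence, it gives outer factors $a_\delta$ of $P_\delta$ that tend to $b$ in $L^2$.

Let $G$ be optimal in (2) for $P_\delta$. Set $\Delta=a_\delta-G\in\mathcal H_L$ and $D=Q-GG^*\succeq0$. Then

$$\|\Delta\|^2+\tau(D)\le\Gamma\delta^2\|Sb\|^2,\qquad P_\delta-Q=a_\delta\Delta^*+\Delta a_\delta^*-\Delta\Delta^*-D .$$

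Multiplying the identity by $S$ and applying $\tau$ gives

$$2\delta\|Sb\|^2=2\langle\Pi_L(Sa_\delta),\Delta\rangle+O(\delta^2).$$

Letting $\delta\to0$, we obtain

$$\|Sb\|^2\le\Gamma\,\|\Pi_L(Sb)\|^2 .$$

Take $S=z^{-m}Z+z^mZ^*$ and let $m\to\infty$. The left side tends to $\|Zb\|^2+\|Z^*b\|^2$, and the right side tends to $\Gamma\|Z^*b\|^2$.

Choose $Z=\mathbf 1_\Omega\,xy^*$, where $x,y$ are unit vectors and $\Omega$ is any set on which the condition number is bounded. For real signals, take $\Omega$ in the upper half-circle and extend $Z$ by $Z(\bar z)=\overline{Z(z)}$. We get

$$\int_\Omega y^*Qy\le(\Gamma-1)\int_\Omega x^*Qx .$$

Varying $\Omega$, and varying $x,y$ in a countable dense set, gives $\lambda_{\max}(Q)\le(\Gamma-1)\lambda_{\min}(Q)$ almost everywhere. This also proves the lower bound in (6).

**Necessity: the weight.** Signals are now complex. Put $v=\lambda_{\min}(Q)$. By the previous step $\log v$ is integrable, so $v=|o|^2$ for a scalar outer function $o$. Hence

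$$|h(0)|\le\|h\|_v/|o(0)|\qquad\text{for }h\in\mathbb H^\infty.\tag{12}$$

Fix a nonzero real-valued trigonometric polynomial $s$, and put $k=s+i\tilde s$. Below, $\delta>0$ is small depending on $s$. The constants in $\lesssim$ depend only on $Q$, $L$ and $\Gamma$.

The source $e^{2\delta s}Q$ has outer factor $e^{\delta k}b$, and its offline cost is $\lesssim\delta^2\|s\|_v^2$. Theorem 3(b) therefore gives an inner function $\theta$ with

$$\|z^Le^{\delta k}I-\theta\|_v\lesssim\delta\|s\|_v .$$

The determinant is Lipschitz on matrices of operator norm at most $2$. So the scalar inner function $\vartheta=\det\theta$ satisfies

$$\|z^{nL}e^{n\delta k}-\vartheta\|_v\lesssim\delta\|s\|_v .$$

We next remove the power of $z$. If $nL\ge1$, then $\gamma=\vartheta(0)$ satisfies $|\gamma|\lesssim\delta\|s\|_v$ by (12). One step of Schur's algorithm defines an inner function $\vartheta'$ by

$$z\vartheta'=\frac{\vartheta-\gamma}{1-\bar\gamma\vartheta}.$$

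On the circle, $|z\vartheta'-\vartheta|\le2|\gamma|$. The estimate thus persists with one power of $z$ fewer. After $nL$ steps we obtain an inner function $\vartheta_\delta$ with

$$\|e^{n\delta k}-\vartheta_\delta\|_v\lesssim\delta\|s\|_v .\tag{13}$$

Since $|\vartheta_\delta(0)|\le1$, (12) and (13) give $e^{n\delta\int s}-1\lesssim\delta\|s\|_v$. Hence $\int s\lesssim\|s\|_v$. Fejér means extend this to all bounded real $s$.

For $s=\min(1/v,m)$ we have $\|s\|_v^2\le\int s$, so $\int s$ is bounded uniformly in $m$. Therefore $1/v$ is integrable, and $L^2(v)$ embeds continuously in $L^1$.

Return to a polynomial $s$. By (13), the functions $h_\delta=(\vartheta_\delta-1)/(n\delta)$ are bounded in $L^2(v)$. A weak limit point $h$ belongs to $\mathbb H^1$ and satisfies $\|k-h\|_v\lesssim\|s\|_v$. As $|\vartheta_\delta|=1$ on the circle,

$$\operatorname{Re}h_\delta=-\tfrac12n\delta\,|h_\delta|^2\longrightarrow0\quad\text{in }L^1(v).$$

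So $\operatorname{Re}h=0$, and $h=ic$ for a real constant $c$. It follows that $\|\tilde s-c\|_v\lesssim\|s\|_v$, and then $|c|=|\int(\tilde s-c)|\lesssim\|s\|_v$. Hence $\|\tilde s\|_v\lesssim\|s\|_v$, and $v\in A_2$ by (F5). ∎

### 6.9 Proof of Proposition 10: plug-in filter

The spectral inequalities follow from $\hat H\hat P\hat H^*=Q$.

By Lemma 13, $\hat P$ has an outer factor $\hat a=aW$ with $\|\hat a-a\|\le\eta\sqrt{n\lambda_+}$. Also $\hat Ha=\hat H\hat aW^{-1}\in\mathcal H_L$, so $\hat H$ has latency $L$ on the true signal.

The feasible set in (2) does not depend on $a$, and $\sqrt{J(G)}$ is 1-Lipschitz in $a$. Therefore

$$\sqrt{C_L(\hat P,Q)}\le\sqrt{C_L(P,Q)}+\eta\sqrt{n\lambda_+}.$$

Finally, the cost of $\hat H$ on $X$ is $\tau\big((\hat H-I)P(\hat H-I)^*\big)\le e^\eta C_L(\hat P,Q)$. ∎
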